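# Consistent and Duplication-Invariant Clustering Is a Compromise between Split and Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** Split and diameter are usually regarded as two clustering criteria among many. We show that two classical axioms single them out. Fix $M\ge2$, and consider methods that partition into $M$ clusters any dissimilarity data, not necessarily metric, whose only ties come from duplicated entities. Suppose that a method is consistent in Kleinberg's sense and is unaffected by duplicating an entity. We prove that it is a greedy rule, which joins close pairs and separates distant pairs in an order of priority fixed by one monotone curve, except possibly on a null set of data where priorities tie. Conversely, every such rule satisfies both axioms. Neither scale invariance nor richness is assumed. It follows that no partition is strictly better than the output in both split and diameter, and that every Pareto optimal combination of the two is reached by some such method. No such method always minimizes a weighted sum with both weights positive. For $M\ge3$, single linkage is the only one computable in polynomial time, unless P = NP.

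**Keywords:** Diameter; Split; Bicriteria clustering; Consistency; Admissibility; Pareto optimality.

## 1. Introduction

A good partition has homogeneous and well separated clusters. Its *diameter*, the largest dissimilarity inside a cluster, measures the first property. Its *split*, the smallest dissimilarity between clusters, measures the second. Minimizing the diameter tends to dissect natural groups, and maximizing the split tends to chain different groups together.

Delattre and Hansen (1980) therefore studied the partitions that are Pareto efficient for the two criteria. Wang, Yan and Sriskandarajah (1996) computed the efficient bipartitions, which they call the dominance class, in quadratic time. They proposed to choose among them by a weighted sum of diameter and split. Wang and Chen (2012) used the ratio instead.

This work leaves two questions open. Why should a partition be judged by these two extreme values, rather than by sums, averages or medians? And how should the conflict between them be settled? We answer both from two requirements that mention neither criterion:

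- *Consistency* (Kleinberg 2002): making the clusters tighter and further apart does not change the result.
- *Duplication invariance*, the point proportion admissibility of Fisher and Van Ness (1971): recording an entity twice does not change the result.

We fix the number $M\ge2$ of clusters and allow arbitrary dissimilarities with no ties other than those caused by duplicates. Our main theorem determines all methods that satisfy the two requirements, up to their behavior on a null set. Such a method works through the pairs from both ends, joining the closest and separating the most distant whenever it can. Its only freedom is the way the two lists are interleaved, and this is fixed in advance by a monotone curve.

Several earlier axiom systems lead to single linkage alone (Jardine and Sibson 1971; Carlsson and Mémoli 2013). The closest result is that of Bosagh Zadeh and Ben-David (2009), who also fix the number of clusters and assume consistency. They characterize single linkage by adding richness, order invariance, and the assumption that the output depends only on the minimum spanning tree. We assume none of these three, and the special role of extreme dissimilarities is our conclusion.

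Other work characterizes linkage-based methods (Ackerman, Ben-David and Loker 2010), examines how particular methods respond to duplication (Ackerman, Ben-David, Brânzei and Loker 2012), or shows that variants of Kleinberg's axioms can be satisfied (Cohen-Addad, Kanade and Mallmann-Trenn 2018; Kuroda, Dreveton, Grossglauser and Thiran 2026).

Two features of our answer have precedents. Greedy processing of attractive and repulsive pairs, with a free number of clusters, is the mutex watershed of Wolf et al. (2018). A decreasing curve that decides between a minimum and a maximum appears in the theory of idempotent associative operations (Czogała and Drewniak 1984). Our proof uses neither result.

Section 2 states the axioms. Section 3 presents the classification and relates it to the dominance class. Section 4 gives an example and Section 5 draws further consequences. The main proof is in the Appendix.

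## 2. Problem Formulation

Fix $M\ge2$. A *data set* is a finite set $V$ of $N$ entities, taken from a fixed infinite supply, with a dissimilarity $f(uv)\ge0$ for each unordered pair $uv$. We call $f(uv)$ the *value* of the pair, and we compare pairs by their values. The triangle inequality is not required.

A data set is *simple* if $N\ge M$ and its values are positive and distinct. To add a *copy* of $v$ is to add an entity $v'$ with $f(vv')=0$ and $f(v'x)=f(vx)$ for all other $x$. A data set is *admissible* if it arises from a simple one by adding zero or more copies.

An *$M$-partition* has exactly $M$ nonempty clusters. It *joins* the pairs inside its clusters and *separates* the others. We identify a partition with the set of pairs that it joins. Its split and diameter are

$$s(P)=\min_{e\notin P}f(e),\qquad d(P)=\max_{e\in P}f(e),$$

with $d(P)=0$ if $P$ joins nothing. Each of two distinct $M$-partitions $P,Q$ joins some pair that the other separates. We write $P\triangle Q$ for the set of pairs on which they differ.

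A *method* $\Phi$ assigns an $M$-partition $\Phi(f)$ to every admissible data set. An *improvement* of $f$ is an admissible $f'$ on the same entities with $f'\le f$ on the pairs joined by $\Phi(f)$ and $f'\ge f$ on the others. The axioms are as follows.

**Consistency.** *If $f'$ is an improvement of $f$, then $\Phi(f')=\Phi(f)$.*

**Duplication invariance.** *If a copy of $v$ is added, it is put in the cluster of $v$, and the partition is otherwise unchanged.*

The second axiom implies that the names of the entities are irrelevant, since we can rename $v$ by adding a copy and removing the original. This is the reason for excluding other ties: no choice among the bipartitions of three equidistant entities is independent of their names.

## 3. The Priority Methods

A set $J\subseteq(0,\infty)^2$ is a *lower set* if decreasing either coordinate of a point of $J$, within the quadrant, gives a point of $J$. Its closure $\bar J$ and its boundary are taken in the quadrant. The boundary meets each line of slope one at most once, so it has measure zero.

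Each pair $e$ gives two *demands*, "join $e$" and "separate $e$". A lower set $J$ orders the demands as follows:

- joining demands come in increasing order of value;
- separating demands come in decreasing order of value;
- joining at value $x$ precedes separating at value $y$ exactly when $(x,y)\in J$.

This is a linear order because $J$ is a lower set.

```
Algorithm PRIORITY
   inputs: an admissible data set and a lower set J;
   output: an M-partition.
1     keep one entity from each class of copies;
2     for each demand, in the order given by J, do
3        accept it if some M-partition meets it together
            with all demands accepted so far;
4     take the unique partition that meets the accepted demands;
5     put each copy in the cluster of its original.
```

We denote this *priority method* by $\Phi_J$. If $J$ is the whole quadrant, it is single linkage. If $J$ is empty, it minimizes the diameter, then the second largest joined value, and so on. We call this the *lexicographic minimum diameter* method.

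On simple data, $\Phi_J(f)$ is the partition $R$ that, against every other $Q$, meets the first demand on which the two differ. Let $c$ and $g$ be the least and the greatest pair of $R\triangle Q$. That first demand is "join $c$" if $(f(c),f(g))\in J$, and "separate $g$" otherwise.

**Theorem 1.** *Let $M\ge2$.*

*(a) Every priority method is consistent and duplication invariant.*

*(b) For every consistent and duplication-invariant method $\Phi$ there is an open lower set $J$ with the following property. Let $f$ be simple, let $R=\Phi(f)$, let $Q$ be another $M$-partition, and let $c$ and $g$ be the least and the greatest pair of $R\triangle Q$. Then*

$$(f(c),f(g))\notin\bar J\ \Longrightarrow\ R\text{ separates }g,\tag{1}$$

$$(f(c),f(g))\in J\ \Longrightarrow\ R\text{ joins }c.\tag{2}$$

*In particular, $\Phi=\Phi_J$ on every admissible data set that has no two values $x<y$ with $(x,y)$ on the boundary of $J$.*

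The proof is given in the Appendix.

Straight boundaries give a convenient family. For $0<\alpha<1$ and $\tau>0$, put

$$J(\alpha,\tau)=\{(x,y):(1-\alpha)x+\alpha y<\tau\}.$$

Give the weight $(1-\alpha)(\tau-x)$ to joining at value $x$, and the weight $\alpha(y-\tau)$ to separating at value $y$. The demands are then taken in decreasing order of weight. On simple data with $N>M$, the method therefore minimizes

$$\max\{\alpha\,(d(P)-\tau),\ (1-\alpha)(\tau-s(P))\}.\tag{3}$$

This is a Chebyshev objective of the kind used in multiple criteria decision making (Zeleny 1982).

An $M$-partition is *Pareto efficient* if no other is at least as good in both split and diameter and better in one. The next theorem ties the axioms to the dominance class. It has no exceptional set.

**Theorem 2.** *(a) Let $\Phi$ be consistent and duplication invariant. For every admissible $f$, no $M$-partition has both a strictly greater split and a strictly smaller diameter than $\Phi(f)$.*

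*(b) Let $P$ be a Pareto efficient $M$-partition of a simple data set, and let $0<\alpha<1$. For some $\tau$, the output of $\Phi_{J(\alpha,\tau)}$ has the same split and diameter as $P$.*

*Proof.* (a) Suppose that $Q$ is strictly better than $R=\Phi(f)$ in both criteria. Its split is positive, so it keeps copies together, and we may assume that $f$ is simple. The pair $c$ that realizes $s(R)$ is the least pair of $R\triangle Q$, and $R$ separates it. The pair $g$ that realizes $d(R)$ is the greatest, and $R$ joins it.

Raising $c$ and lowering $g$ slightly is an improvement. It can be done so that $(f(c),f(g))$ is off the boundary of $J$. This contradicts (1) or (2).

(b) Take $\tau=(1-\alpha)s(P)+\alpha d(P)$. The demands of weight greater than $\alpha(1-\alpha)(d(P)-s(P))$ are exactly those that join a value below $s(P)$ or separate a value above $d(P)$. They come first and $P$ meets them, so all are accepted. The output is thus at least as good as $P$ in both criteria, and efficiency gives equality. ∎

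## 4. An example

Let $M=2$ and take the data of Table 1.

| pair | 12 | 13 | 14 | 23 | 24 | 34 |
|---|---|---|---|---|---|---|
| value | 10 | 2 | 20 | 9 | 21 | 3 |

Table 1. Dissimilarities for Four Entities

Two bipartitions are efficient: $123|4$, with split 3 and diameter 10, and $134|2$, with split 9 and diameter 20. The equally weighted objective $d-s$ selects $123|4$.

Now lower $f(12)$ from 10 to 1, which only makes the selected cluster tighter. The objective becomes 6 for $123|4$ and 1 for $12|34$, so entity 3 is expelled. The weighted sum thus violates consistency.

The priority method with $\alpha=1/2$ and $\tau=7$ separates 24, separates 14 and joins 13. It returns $123|4$ both before and after the change. With $\tau=14$, on the original data, it first joins 13 and 34 and returns the other efficient bipartition.

## 5. Some consequences

In this section all methods are assumed consistent and duplication invariant. The failure in the example occurs for every nontrivial weight.

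**Corollary 1.** *For $0<\alpha<1$, no such method minimizes $\alpha d-(1-\alpha)s$ on all simple data sets.*

*Proof.* If $J$ is empty, the method is lexicographic minimum diameter. Otherwise it is single linkage on all data with sufficiently small values. Take four entities with

$$f(12)<f(13)<f(34)<f(23)<f(14)<f(24),$$

and add $M-2$ entities whose values are all greater. Both methods isolate the added entities. Single linkage gives $123|4$ and minimum diameter gives $12|34$. The difference of their objectives is

$$\alpha\,(f(23)-f(34))-(1-\alpha)(f(34)-f(13)),$$

which can have either sign at any scale. ∎

A method is *scale invariant* if multiplying all values by a positive constant never changes its output.

**Corollary 2.** *The only scale invariant such methods are single linkage and lexicographic minimum diameter.*

*Proof.* Both are scale invariant. If $\Phi$ is scale invariant, so is the set $J$ defined by (4) in the Appendix. A scale invariant lower set is empty or is the whole quadrant, and in either case its boundary is empty. ∎

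Under the two axioms, a real compromise between chaining and dissection therefore needs a reference level of dissimilarity, such as $\tau$ in (3).

**Corollary 3.** *For fixed $M\ge3$, every such method other than single linkage is NP-hard to compute.*

*Proof.* For such a method $J$ is not the whole quadrant. Hence there is an integer $n_0$ such that the method minimizes the diameter whenever all values exceed $n_0$. We apply the reduction from coloring of Brucker (1978) and Hansen and Delattre (1978). Given a graph with at least $M$ vertices, assign distinct integers above $n_0$ to its pairs, with all edges above all non-edges. The output is a proper coloring if and only if the graph is $M$-colorable. ∎

**Remark.** For $M=2$, every $\Phi_J$ can be computed with $O(N^2)$ operations and tests of membership in $J$. Rank each pair by the earlier of its two demands. The pairs that are still undecided when their turn comes belong to the optimal spanning tree for this ranking, which Prim's algorithm finds. Color the tree so that its demands are met. If they are all joining demands, cut the last one instead. For empty $J$ this is the bicoloring of a maximum spanning tree of Guénoche (1989) and Monma and Suri (1991).

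## 6. Conclusion

Consistency and duplication invariance force a clustering method to be a compromise between split and diameter. They also determine the form of the compromise, apart from ties in priority. The weighted sum is not of this form, whereas the lexicographic refinement of (3) is, and it reaches every efficient combination of split and diameter.

Two questions remain. We have not determined which tie-breaking rules are possible on the boundary of $J$. Our proof also uses dissimilarities that violate the triangle inequality, so imposing the axioms only on metric or Euclidean data may admit further methods.

## Appendix

**Proof of Theorem 1(a).** Duplication invariance is built into the algorithm. Let $R=\Phi_J(f)$ and let $f'$ be an improvement. Copies for $f$ remain copies for $f'$, and $R$ separates no copies for $f'$.

Let $Q\ne R$ keep the copies for $f'$ together. Under $f$, the first demand on which $R$ and $Q$ differ is met by $R$. Passing to $f'$ moves the demands met by $R$ earlier and the other demands later, so this remains true. Hence $\Phi_J(f')=R$. ∎

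The rest of the Appendix proves part (b). We first construct $J$ from the behavior of single entities, and then prove (1) and (2). Throughout, $\Phi$ satisfies both axioms and data sets are simple. New values are always chosen distinct, and intervals are open and nonempty.

We often use consistency in reverse. If some pairs are lowered and the new output separates all of them, then it equals the old output, since raising them back is an improvement. The same holds if some pairs are raised and the new output joins all of them. We call this *reversal*.

### A.1 Preliminaries

**Lemma 1.**

*(a) Let $P=\Phi(f)$ and $Q=\Phi(f')$ on the same entities. If $f'\le f$ on $P\setminus Q$ and $f'\ge f$ on $Q\setminus P$, then $P=Q$.*

*(b) Let $W$ be a nonempty subset of a cluster of $\Phi(f)$. Contract $W$ to one entity, whose value with $x$ is the minimum over $W$ if $x$ is in that cluster and the maximum otherwise. The new output is the old one with $W$ contracted.*

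*(c) Cut a cluster of $\Phi(f)$ into nonempty parts $C_1,C_2$, and let $X,Y$ be two of the resulting $M+1$ classes. Then $\min f(C_1\times C_2)\le\max f(X\times Y)$.*

*(d) Let $V$ consist of a core and $M-2$ remote entities, meaning that every pair containing one of them exceeds every pair of the core. Then the remote entities are singleton clusters.*

*Proof.* (a) Keep the values of $f'$ on $P\triangle Q$. Make the pairs joined by both partitions very small, and those separated by both very large. The result improves both $f$ and $f'$. This device is taken from Kleinberg (2002).

(b) Give every member of $W$ the stated values, and put zeros inside $W$. This is an improvement. Then remove the copies.

(c) Contract the $M+1$ classes. It suffices to show that on $M+1$ entities, $\Phi$ joins the least pair. Suppose that it joins $e$ while $f(e')<f(e)$. Some renaming exchanges $e$ and $e'$, and on the renamed data $\Phi$ joins $e'$. This contradicts (a).

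(d) Otherwise cut a remote entity off its cluster. At least three of the $M+1$ classes lie in the core, contrary to (c). ∎

Given $R=\Phi(f)$ and another partition $Q$, a *cell* is a nonempty intersection of a cluster of $R$ with a cluster of $Q$. For $uv\in R\triangle Q$, *reducing at $uv$* means contracting, in each cell, the entities other than $u$ and $v$. Afterwards $R\cap Q$ consists of at most two pairs, and they are disjoint. The pair $uv$ keeps its value, and every value on $R\triangle Q$ was a value on $R\triangle Q$ before.

### A.2 Construction of $J$

Let $A$ and $B$ be nonempty finite sets of numbers. We say that $(A,B)$ *occurs* if, in the output for some data set, an entity has the values $A$ with the rest of its own cluster and the values $B$ with another cluster. We need four facts.

**(R1)** If $(A,B)$ occurs, we may replace $A$ by $\{\min A,\max A\}$ or by $\{\min A\}$. We may also replace $B$ by $\{\min B,\max B\}$ or by $\{\max B\}$. This follows by contraction.

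**(R2)** Let $(A,B)$ occur. Obtain $A'$ by lowering elements of $A$, and $B'$ by raising elements of $B$, without changing the sizes. Then $(B',A')$ does not occur. Otherwise, contract the other $M-2$ clusters in both data sets, match the entities by renaming, and apply Lemma 1(a).

**(R3)** If $(A,B)$ occurs, then $\min A<\max B$ by Lemma 1(c). Moreover, $\min A<\min B$ or $\max A<\max B$. Otherwise $\min B<\min A<\max B<\max A$. We could then reduce both sets to two elements by (R1), and contradict (R2) with $A'=B$ and $B'=A$.

Call a triple $x<w<z$ *attracting* if $(\{x,z\},\{w\})$ occurs, and *repelling* if $(\{w\},\{x,z\})$ occurs. From (R1) and (R3) we obtain the fourth fact.

**(R4)** Let $(A,B)$ occur. If $\max B<\max A$, then $(\min A,\max B,\max A)$ is attracting. If $\min B<\min A$, then $(\min B,\min A,\max B)$ is repelling.

The next lemma shows that the middle value of a triple is essentially irrelevant. This is what excludes averages.

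**Lemma 2.** *There are no attracting triple $(x,w,z)$ and repelling triple $(x',w',z')$ with $x'<x$ and $z'<z$.*

*Proof.* Suppose there are, and put $I=(x',\min\{x,w'\})$ and $H=(\max\{w,z'\},z)$. The interval $I$ lies below $H$. By (R2), no triple in $I\times I\times H$ is attracting and no triple in $I\times H\times H$ is repelling.

Take $M-2$ remote entities and a core $\{1,\dots,6\}$ whose pairs are ordered as follows:

$$\text{in } I:\quad 25<24<14<13<15<35<56,$$

$$\text{in } H:\quad 16>12>23>34>45>26>36>46.$$

By Lemma 1(d), the core is divided into two clusters $X$ and $Y$, with $5\in X$, say.

The only pair at 5 with a value in $H$ is 45. If $4\in X$, then (R4) at entity 5 gives an attracting triple in $I\times I\times H$. Hence $4\in Y$.

The only pair at 6 with a value in $I$ is 56. If $6\in Y$, then (R4) at entity 6 gives a repelling triple in $I\times H\times H$. Hence $6\in X$.

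By (R3), a core entity whose nearest and farthest core entities are in different clusters lies with its nearest. We apply this four times, in order.

| entity | nearest | farthest | conclusion |
|---|---|---|---|
| 1 | 4 | 6 | $1\in Y$ |
| 2 | 5 | 1 | $2\in X$ |
| 3 | 1 | 2 | $3\in Y$ |
| 4 | 2 | 3 | $4\in X$ |

The last line contradicts $4\in Y$. ∎

Define the open lower set

$$J=\{(p,q):p<x\text{ and }q<z\text{ for some attracting }(x,w,z)\}.\tag{4}$$

For $x<y$, we say that $x$ *outranks* $y$ if $(x,y)\in J$, and that $y$ *outranks* $x$ if $(x,y)\notin\bar J$. An interval outranks another if this holds for all their elements. The following properties will be used freely.

- Both relations survive small perturbations.
- If the smaller number outranks the larger, this stays true when either is decreased and their order is kept.
- If the larger outranks the smaller, this stays true when either is increased and their order is kept.
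- Any two disjoint intervals contain subintervals one of which outranks the other.

**Lemma 3.** *Let $(A,B)$ occur, and let $x$ and $y$ be the least and the greatest element of $A\cup B$. If $x$ outranks $y$, then $x\in A$. If $y$ outranks $x$, then $y\in B$.*

*Proof.* If $x\in B$, then $(x,\min A,\max B)$ is repelling. Lemma 2 gives $(x,\max B)\notin J$, so $(x,y)\notin J$. If $y\in A$, then $(\min A,\max B,y)$ is attracting. Hence $(\min A,y)\in\bar J$, and so $(x,y)\in\bar J$. ∎

**Lemma 4.** *Let $pq$ be the least pair at both $p$ and $q$, and let its value outrank all other values at $p$. If the pairs not exceeding $pq$ form a graph on $V$ with at least $M$ components, then $\Phi$ joins $pq$.*

*Proof.* Otherwise $p$ is a singleton by Lemma 3, and then $q$ is a singleton by Lemma 1(c). Lemma 1(c) with $X=\{p\}$ and $Y=\{q\}$ shows that every cluster is connected in the graph. Since $pq$ connects two clusters, there are fewer than $M$ components. ∎

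### A.3 Proof of (1)

Suppose that $f(g)$ outranks $f(c)$ but $R$ joins $g=uv$. Choose an interval $I$ below all values, and an interval $H$ just below $f(g)$ and above the other values on $R\triangle Q$. We can arrange that $H$ outranks $f(c)$ and that one of $I,H$ outranks the other. Every number in $H$ then outranks each smaller number that is at least $f(c)$. Lower $g$ into $H$, which is an improvement.

**Step 1.** *Assume that $Q$ arises from $R$ by moving a proper subset $W$ of a cluster $C$ to another cluster $Y$.*

Let $u\in W$ and $v\in C'=C\setminus W$. Contract the other clusters and make them remote. Lower the pairs inside $W$ into $I$. If $W=\{u\}$, or if $H$ outranks $I$, then Lemma 3 is violated at $u$. So $I$ outranks $H$.

Fix $y_0\in Y$. Define $f'$ by changing the core pairs outside $R\triangle Q$ as follows.

- The pairs from $v$ to $Y$ get values in $H$ below $f(g)$.
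- The pairs from $y_0$ to $C'\setminus\{v\}$ get still smaller values in $H$.
- The other pairs inside $C'\cup Y$ get values between $f(c)$ and $H$.
- The pairs inside $W$ get values in $I$, those at $u$ being the least.

In the core, the farthest entity from $v$ is $u$. The farthest from each member of $Y$ is $v$, and the farthest from each member of $C'\setminus\{v\}$ is $y_0$. By Lemma 3, each of these entities is separated from its farthest. So one core cluster of $\Phi(f')$ contains $C'$ and the other contains $Y\cup\{u\}$.

The remaining members of $W$ are then not singletons, and Lemma 3 puts them with their nearest entity $u$. Thus $\Phi(f')=Q$, contrary to Lemma 1(a). This proves (1) whenever $Q$ has the assumed form.

**Step 2.** *The general case.*

Reduce at $uv$. Lower $R\cap Q$ into $I$, and raise above $H$ the pairs separated by both partitions. Let $T_0$ consist of the latter pairs together with $g$. Put $L=R\cap Q$ if $I$ outranks $H$, and $L=\emptyset$ otherwise. All values outside $L\cup T_0$ lie below $H$ and are outranked by $H$.

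Call a set $T$ of pairs *feasible* if some partition into at most $M$ classes joins $L$ and separates $T$. The partition $Q$ shows that $T_0$ is feasible. A *witness* for a feasible $T\supseteq T_0$ is a data set $h$ such that

- $h$ has values in $H$ on $T$ and agrees with $f$ elsewhere;
- $\Phi(h)$ joins some pair of $T$.

By reversal, lowering $T_0$ into $H$ gives a witness. Fix a maximal $T$ that has a witness. Lowering the values of $T$ within $H$ again gives a witness, so every ordering of $T$ is realized by a witness. By Lemma 4, the output of every witness joins $L$.

Call the components of $(V,L)$ *units*. Call $T'\subseteq T$ *sparse* if the units can be ordered so that each has at most $M-1$ *back pairs*, meaning pairs of $T'$ that connect it to earlier units.

*Claim. For each sparse $T'$, the output of some witness separates all of $T'$.*

Give $T'$ the greatest values, with the back pairs of earlier units above those of later units. The back pairs of a unit $W$ are then the greatest pairs leaving $W$. Suppose that one of them, $e$, is joined. Apply Step 1 to the move of $W$ into each of the other $M-1$ clusters. It shows that each of them has a pair with $W$ that is greater than $e$. So $W$ has at least $M$ back pairs, a contradiction. This proves the claim.

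Let $D$ be the set of pairs $t\notin T$ for which $T\cup\{t\}$ is feasible. The output of every witness joins $D$, since a separated $t\in D$ could be raised into $H$, contrary to maximality. Call the components of $(V,L\cup D)$ *blocks*. No output of a witness divides a block. A single pair of $T$ is sparse, so no pair of $T$ lies inside a block.

Fix a partition $P$ showing that $T$ is feasible. It joins every pair outside $T\cup D$. Thus two distinct blocks have no pair of $T$ between them exactly when both lie within one class of $P$. The blocks therefore fall into *families*, with two blocks connected by a pair of $T$ exactly when their families differ. Let $k$ be the number of families.

*Suppose $k>M$.* Take $M+1$ blocks from different families, and let $T'$ contain one pair of $T$ between each two of them. If $T'$ were not sparse, its graph on the units would have a subgraph of minimum degree at least $M$. With only $\binom{M+1}{2}$ edges available, this subgraph would be complete on $M+1$ units, contrary to feasibility. So the claim puts the $M+1$ blocks in different clusters, which is impossible.

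*Suppose $k=M$.* Choose a representative block in each family. Let $T'$ contain one pair of $T$ between each two representatives, and one between each other block and each representative outside its family. Listing the units block by block, representatives first, shows that $T'$ is sparse. The output given by the claim must have the families as its clusters. It then separates all of $T$, contrary to the definition of a witness.

*Suppose $k<M$.* The families form a partition that joins $L$ and separates $T$, with a class to spare. If a family contained two blocks, we could give one of them the spare class, and the pairs between the two would lie in $D$. Hence there are only $k<M$ blocks. But each of the $M$ clusters is a union of blocks.

All three cases are impossible, and (1) is proved. ∎

### A.4 Proof of (2)

Suppose that $f(c)$ outranks $f(g)$ but $R$ separates $c=uv$. Choose $a>f(c)$ below the other values on $R\triangle Q$, and $b>f(g)$, so that $a$ outranks $b$. Every number below $a$ then outranks each larger number below $b$.

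**Case 1.** *No number in $(f(c),a)$ is outranked by a larger number.*

Then every number below $a$ outranks all larger numbers. In this case a *witness* is a data set $h$ on $V$ for which the set $L$ of pairs with values below $a$ has at least $M$ components and is not entirely joined by $\Phi(h)$. We obtain one, with $L=(R\cap Q)\cup\{c\}$, by lowering $R\cap Q$ and raising the pairs separated by both partitions.

Fix a maximal $L$ that has a witness. By reversal, raising its values while keeping them below $a$ gives a witness, so every ordering of $L$ is realized. If $t\notin L$ and $L\cup\{t\}$ has at least $M$ components, then the output of every witness for $L$ separates $t$. Otherwise we could lower $t$ and enlarge $L$.

Suppose first that the components of $L$ are complete. If there are more than $M$ of them, all pairs outside $L$ are separated, which gives too many clusters. So $L$ is an $M$-partition different from the output. Contract the cells of these two partitions. At least $M+1$ entities remain. The least pair belongs to $L$ and is separated, contrary to Lemma 4.

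Hence there are $pq,qr\in L$ with $pr\notin L$, and so $N\ge M+2$. Take a witness whose two least pairs are $pq<qr$. Its output separates $pr$, and it joins $pq$ by Lemma 4. By Lemma 3, $r$ is a singleton.

The entities other than $p,q,r$ lie in at most $M-1$ clusters, so we can contract them until exactly $M-1$ remain. Only $M-2$ clusters avoid $p,q,r$, so one of these entities, $z$, is not a singleton.

Now lower $rz$ to just above $qr$. The former output violates Lemma 3 at $z$, so by reversal the new output joins $rz$. It then joins $qr$ by Lemma 3, and $pq$ by Lemma 4. But an $M$-partition of $M+2$ entities has no cluster of size four.

**Case 2.** *Some number in $(f(c),a)$ is outranked by a larger number.*

After raising $c$ within that interval, all sufficiently large numbers outrank $f(c)$. Call the clusters of $R$ *rows* and those of $Q$ *columns*. Let $G$ be the column containing $u$ and $v$.

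*Preparation.* Reduce at $uv$. Put $L=R\cap Q$, and let $K$ be the union of the cells of $u$ and $v$. Choose an interval $I$ below all values and an interval $H$ above all values and above $b$. We can arrange that $H$ outranks $f(c)$ and that one of $I,H$ outranks the other. Lower $L$ into $I$, and raise into $H$ the pairs separated by both partitions.

Call a pair *long* if its value is in $H$. Call a data set containing $K$ *standard* if $L$ and $c$ have their present values and every other pair is long or has its value in $(f(c),b)$. We shall use the following fact.

**(S)** *If, on standard data, some $M$-partition $P$ joins $L$ and separates all long pairs, then the output separates all long pairs.*

Indeed, either $H$ outranks $I$, or the output joins $L$ by Lemma 4. Suppose the output joined a long pair. The greatest pair on which it differs from $P$ would then be long and joined. In either case its value would outrank that of the least such pair, contrary to (1).

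**Case 2a.** *The row of $u$ or the row of $v$, say that of $v$, is not contained in $G$.*

We shall add entities while keeping $R$ as the output, until a change outside $R\triangle Q$ forces the output $Q$.

*Attaching an entity.* Assume that the data are standard, the output is $R$, and the long pairs are exactly those separated by both $R$ and $Q$. Take $p\notin K$. Call a number in $(f(c),a)$ *fresh* if it lies below all present values except those of $L$ and $c$. Add an entity $z$ with the following values.

- The pair $zp$ gets a fresh value, the least at $z$.
- If $px$ is long, then $zx$ gets a fresh value.
- For each other $x$, the value of $zx$ is slightly below $f(px)$ if $x$ is in the row of $p$, and slightly above it otherwise.

The new data are standard. The only pairs below $zp$ are $c$ and those of $L$, all of which belong to $Q$. So Lemma 4 applies, and the output joins $zp$. By (S), applied to $R$ with $z$ added to the row of $p$, the output also separates all long pairs.

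Contract $\{z,p\}$. Each long pair at $p$ recovers its old value, and each other pair $px$ gets the value $f(px)$ or $f(zx)$. The contracted data are thus an improvement of the old data. Hence the output on the enlarged data is $R$ with $z$ added to the row of $p$.

We may put $z$ in any column that does not contain $p$. We then raise into $H$ the pairs at $z$ that both partitions separate, which restores our assumptions. If $x$ is in the column of $z$ and in another row, then $px$ is long. So $zx$ received a fresh value, and it keeps that value.

*Three rounds of attachments.* Fix disjoint intervals $F_3<F_2<F_1$ in $(f(c),a)$, leaving a gap above $f(c)$. In round $j$ the fresh values are taken from $F_j$. A value chosen near $f(px)$ is kept in the same one of the intervals $F_3,F_2,F_1,(a,b)$ as $f(px)$.

1. Each of the $M-1$ rows that do not contain $u$ has an entity outside $K$. If such a row has no entity in $G\setminus K$, attach one, in column $G$. We obtain entities $p_1,\dots,p_{M-1}\in G\setminus K$, one in each of these rows, with $p_1$ in the row of $v$.
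2. Let $G_1,\dots,G_{M-1}$ be the other columns. Attach $z_i$ to $p_i$, in column $G_i$.
3. Attach $w$ to $z_1$, in column $G$.

The pairs of $R\triangle Q$ with values in $F_2$ are now the pairs $z_ip_i$ and the pairs from $z_i$ to the members of $G_i$ in other rows. Those with values in $F_3$ are $wz_1$ and the pairs from $w$ to the members of $G$ in other rows.

To see that there are no others, note that $p_iz_j$ is long for $i\ne j$. So a value in $F_2$ is imitated only when $w$ is attached. The resulting pairs are $wp_1$, which both partitions join, and pairs from $w$ to members of $G_1$ in other rows, which both separate.

*Forcing $Q$.* Call $u,z_1,\dots,z_{M-1}$ the *roots*. They lie in distinct rows and distinct columns. Give every other entity a *guide* in its own column:

- the guide of $v$ is $u$, and the guide of $w$ is $v$;
- the guide of each remaining member of $G$ is $w$;
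- the guide of each remaining member of $G_i$ is $z_i$.

Define $f'$ to agree with $f$ on $R\triangle Q$ and on the pairs between roots. Give $wv$ a value between $f(c)$ and $F_3$. If any other entity shares a row with its guide, give their pair a value in $F_3$ when the guide is $w$, and in $F_2$ otherwise. Give all remaining pairs values in $(a,b)$.

By the list above, the nearest entity to each non-root is its guide. Only the pairs between roots are long, and no value is below $f(c)$. Comparing with $Q$ and using (1), we see that $\Phi(f')$ separates the roots. So the roots occupy all $M$ clusters, and no other entity is a singleton.

Each non-root has its least value below $a$ and all its values below $b$. Lemma 3 therefore puts it with its guide. Thus $\Phi(f')=Q$, contrary to Lemma 1(a).

**Case 2b.** *The rows $U$ of $u$ and $U'$ of $v$ both lie in $G$.*

Since there are $M$ columns, some other row meets two of them. Cut that row into its intersection with one such column and the rest. Replace $Q$ by the partition obtained from $R$ by making this cut and merging $U$ with $U'$. The new $R\triangle Q$ is a subset of the old one and still contains $c$. We make this replacement before the preparation.

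After the preparation, $K=U\cup U'$, the cut row is a pair $\{p,q\}$, and the other $M-3$ rows are single entities. All pairs are long except $pq$ and those inside $K$.

Lower the pairs from $p$ to $U'$ into $(f(c),a)$. Since $f(pq)>a$, Lemma 1(c) shows that the new output $R'$ differs from $R$. By reversal, it joins $p$ to a member of $U'$.

By (S), $R'$ separates the remaining long pairs. So the $M-3$ single entities are singletons. The entity $q$ is separated from $K$, hence from $p$, and is a singleton too. Of the last two clusters, one contains $U$ and the other contains $p$.

The set $U'$ is not divided between these two clusters. Otherwise $U'$ would be a pair of $L$, and Lemma 3 would fail at its member that lies with $p$. So the two clusters are $U$ and $U'\cup\{p\}$.

Now $c$ is the least pair of $R'\triangle Q$, and $R'$ separates it. Its value outranks the other values on $R'\triangle Q$ and is outranked by all large numbers. Moreover, the cluster of $v$ in $R'$ is not contained in $G$. This is the situation excluded in Case 2a.

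Thus (2) holds. For simple data with no two values on the boundary of $J$, statements (1) and (2) say that $\Phi(f)$ meets the first demand on which it differs from any other $M$-partition. Hence $\Phi(f)=\Phi_J(f)$. Duplication invariance extends this to admissible data, and Theorem 1 is proved. ∎
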